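\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A phase formula for the operator square root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inverse square root of a coercive, regularly accretive operator as a map into the energy space. This map can be unbounded, and we determine how large it can be. For $N\times N$ matrices with phases $\theta_1\geq\dots\geq\theta_N$ in $[-\beta\pi,\beta\pi]$, $\beta<1/2$, whose Hermitian part has condition number at most $\kappa$, the worst-case norm is
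\[
\exp\bigg(\frac{1}{2\pi}\sum_{k\leq\min\{N/2,\,\ln\kappa\}}\frac{\theta_k-\theta_{N+1-k}}{k}\bigg),
\]
up to factors depending only on $\beta$. For each coercive sectorial form we find the exact loss of regularity in Kato's square root problem, in the worst case over the ambient Hilbert space, and we characterize the forms for which there is no loss. As an application, the worst-case energy stability constant of the $n$-point Gauss-Legendre method of Denich and Novati is shown to be of exact order $(\ln n)^{\beta}$.
\end{abstract}

\section{Introduction}

Let $\HH$ be a complex Hilbert space and let $\fa$ be a closed sesquilinear form with dense domain $V\subseteq\HH$. We assume that, for some $0<\beta<1/2$,
\begin{equation}\label{form}
\Re\,\fa(u,u)\geq\|u\|^2,\qquad |\arg\fa(u,u)|\leq\beta\pi,\qquad u\in V\setminus\{0\}.
\end{equation}
The operator $L$ associated with $\fa$ is regularly accretive in the sense of \cite{Kato}. Its numerical range $F(L)$ lies in $\Sigma_{\beta,0}$, where $\Sigma_{\beta,a}$ is the closed sector $|\arg(z-a)|\leq\beta\pi$, and its negative powers are
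\begin{equation}\label{power}
L^{-\alpha}=\frac{\sin(\alpha\pi)}{\pi}\int_0^\infty t^{-\alpha}(tI+L)^{-1}dt,\qquad 0<\alpha<1.
\end{equation}
We denote by $S\geq I$ the self-adjoint operator associated with the real part of $\fa$, and by $\|u\|_V=\|S^{1/2}u\|$ the energy norm.

Quadrature rules for (\ref{power}) give rational approximations of $L^{-\alpha}$ (see e.g.\ \cite{AN,BLP,BP}). For $\alpha=1/2$, Denich and Novati \cite{DN} use two $n$-point Gauss-Legendre rules and derive an error estimate of order $(\ln n)^2/n^4$ in the operator norm of $\HH$. They point out that the angle of the sector does not affect this rate, and they also follow the effect of the size of the spectrum for bounded operators. For a variational problem one would like to have estimates in the energy norm as well. These cannot be read from a scalar bound on $F(L)$, since they involve the quantity
\begin{equation}\label{K}
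K(L)=\|L^{-1/2}\|_{\HH\to V}=\|S^{1/2}L^{-1/2}\|.
\end{equation}
In this work we determine how large $K(L)$ can be.

Whether $K(L)$ is finite is the abstract square root problem. Kato \cite{Kato} proved that $D(L^\alpha)=D(S^\alpha)$ for $\alpha<1/2$. The case $\alpha=1/2$ was studied in \cite{Kato2,Lions}, and McIntosh \cite{McI} showed that it can fail; further counterexamples are in \cite{Arl}. For uniformly elliptic operators in divergence form on $\mathbb{R}^d$ it holds \cite{AHLMT}. Logarithmic bounds for the failure of the $H^\infty$-calculus of general sectorial operators, a related question, are given in \cite{GMY,Sch}. The work closest to ours is that of Chill and Kr\'ol \cite{CK}. Write $\fa(u,v)=\langle(I+iB)u,v\rangle_V$, with $B$ self-adjoint on $V$. Using results of Kalton \cite{Kalton}, they show that $D(L^{1/2})=V$ for every ambient space $\HH$ if $B$ is in the Matsaev ideal, that is, if its singular values satisfy $\sum s_k(B)/k<\infty$. They also show that any slower prescribed decay is compatible with some counterexample. These results do not give the order of growth of $K(L)$, and they do not decide the question for a given form outside the ideal.

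The answer depends on the \emph{phases} of the form,
\begin{equation}\label{phases}
\theta_k^+=\sup_{\dim E=k}\ \min_{0\neq u\in E}\arg\fa(u,u),\qquad
\theta_k^-=\inf_{\dim E=k}\ \max_{0\neq u\in E}\arg\fa(u,u),
\end{equation}
where $E$ runs over the subspaces of $V$. For an $N\times N$ matrix, the numbers $\theta_k=\theta_k^+=\theta^-_{N+1-k}$ are the canonical angles of \cite{FJ,WCKQ}. We define the \emph{gaps} $\delta_k=\max\{\theta_k^+-\theta_k^-,0\}$, with $\delta_k=0$ for $k>\dim V$, and
\begin{equation}\label{Omega}
\Omega(x)=\exp\bigg(\frac{1}{2\pi}\sum_{1\leq k\leq x}\frac{\delta_k}{k}\bigg),\qquad 0\leq x\leq\infty.
\end{equation}
Let $\kappa(S)=\|S\|\|S^{-1}\|$. Our main result (Theorem \ref{main}) is that, for every $N$, every list of phases in $[-\beta\pi,\beta\pi]$ and every $\kappa\geq1$,
\begin{equation*}
c_\beta\,\Omega(\ln\kappa)\leq\sup K(L)\leq C_\beta\,\Omega(\ln\kappa),
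\end{equation*}
where the supremum is over the matrices with these phases and with $\kappa(S)\leq\kappa$. If only the sector is known, the worst case is of order $\min\{N,1+\ln\kappa\}^\beta$.

For unbounded operators satisfying (\ref{form}) we prove (Theorem \ref{domain}) that
\begin{equation*}
\big\|\Omega(\ln S)^{-1}S^{1/2}L^{-1/2}\big\|\leq C,
\end{equation*}
with an absolute constant. Thus at most a factor $(1+\ln S)^\beta$ is ever lost. The weight $\Omega(\ln S)$ is optimal for each individual form, when the ambient space is allowed to vary (Theorem \ref{converse}). In particular, $D(L^{1/2})=V$ holds in every ambient space if and only if $\sum\delta_k/k<\infty$. For the method of \cite{DN} it follows that the angle, which is absent from the rate in $\HH$, is the exponent of the worst-case growth in $V$. The same technique gives the best constant $(\cos\alpha\pi)^{-2\beta}$ in Kato's comparison of $L^\alpha$ and $(L^*)^\alpha$ for $\alpha<1/2$.

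The plan of the paper is the following. Section \ref{Section2} introduces an analytic family of matrices that carries the phases of $L$. Section \ref{Section3} proves the upper bound in finite dimension, and Section \ref{Section4} constructs matrices that attain it up to a constant. In Section \ref{Section5} we pass to operators by means of a rational approximation of the square root. Section \ref{Section6} deals with the Gauss-Legendre method, and the Appendix with the case $\alpha<1/2$.

\section{The phase approach}\label{Section2}

In what follows $C,c$ are positive absolute constants and $C_\beta,c_\beta$ are positive constants depending only on $\beta$. Their values may change from line to line. We write $X\asymp Y$ for $cY\leq X\leq CY$, and we set $x_+=\max\{x,0\}$ and $\eta=1/\cos(\beta\pi)$. Since $\|I+iB\|\leq\eta$, we have $|\fa(u,v)|\leq\eta\|u\|_V\|v\|_V$. For a matrix $M$ we put $\Re M=(M+M^*)/2$ and $\Im M=(M-M^*)/(2i)$. The eigenvalues $\lambda_j$ of a Hermitian matrix are listed in decreasing order. The normalized arc length on the unit circle $\TT$ is denoted by $m$.

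We call a matrix $L$ \emph{strictly accretive} if $S=\Re L$ is positive definite. We do not require $S\geq I$ for matrices, because $K(L)$, $\kappa(S)$ and the phases do not change under positive scaling. The phases $\theta_1\geq\dots\geq\theta_N$ are the arctangents of the eigenvalues of $S^{-1/2}(\Im L)S^{-1/2}$. Hence $L$ is congruent to $\diag(e^{i\theta_j})$, and two such matrices are congruent exactly when they have the same phases. The sum of the phases is the continuous branch $\Arg\det L$ that vanishes at $L=I$. It is therefore harmonic along any analytic family of strictly accretive matrices.

By (\ref{phases}), the sequence $\delta_k$ is nonincreasing and bounded by $2\beta\pi$, and it is the same for $L$ and $L^*$. The gaps $\delta_k'$ of the restriction of $\fa$ to a subspace satisfy $\delta'_k\leq\delta_k$, and also $\delta'_k\geq\delta_{k+d}$ if the subspace has codimension $d$. Finally,
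\begin{equation}\label{doubling}
\Omega(x)\leq\Omega(y)\leq C\,\Omega(x)\Big(\frac{1+y}{1+x}\Big)^{\beta},\qquad 0\leq x\leq y<\infty.
\end{equation}

In the spirit of Kato's proof for $\alpha<1/2$, we let the exponent become complex. For a strictly accretive matrix $L$, define the entire function
\begin{equation*}
\Phi(z)=(L^*)^{-z}L^z .
\end{equation*}
It satisfies $\Phi(0)=I$, $\Phi(-\bar z)=\Phi(z)^*$ and, for real $t$,
\begin{equation}\label{Phi}
\Phi(z+it)=(L^{it})^*\Phi(z)L^{it},\qquad \Phi(\tfrac12)=(L^{-1/2})^*L\,L^{-1/2}.
\end{equation}
Thus $\Phi(z)$ is positive definite for $\Re z=0$, congruent to $L$ for $\Re z=1/2$, and congruent to $L^*$ for $\Re z=-1/2$. Moreover,
\begin{equation}\label{KPhi}
K(L)^2=\|\Re\,\Phi(\tfrac12)\|.
\end{equation}

\begin{proposition}\label{major}
Let $L$ be a strictly accretive matrix with phases $\theta_j\in[-\beta\pi,\beta\pi]$.
\begin{enumerate}
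\item[(i)] For $|\Re z|\leq1/2$, $\Phi(z)$ is strictly accretive and $F(\Phi(z))\subseteq\Sigma_{\beta,0}$.
\item[(ii)] The eigenvalues of $\Im\log L$ are majorized by the phases of $L$, that is,
\[
\sum_{j\leq k}\lambda_j(\Im\log L)\leq\sum_{j\leq k}\theta_j,\qquad 1\leq k\leq N,
\]
with equality for $k=N$. In particular $\|\Im\log L\|\leq\beta\pi$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) For $x\neq0$, the two harmonic functions
\[
h_\pm(z)=\Re\big(e^{\pm i(1/2-\beta)\pi}\langle\Phi(z)x,x\rangle\big)
\]
are nonnegative on the lines $\Re z=\pm1/2$. The spectrum of $L$ lies in $\Sigma_{\beta,0}$, so between these lines they are $O(e^{b|\Im z|})$ for any $b\in(2\beta\pi,\pi)$. By the Phragm\'en-Lindel\"of principle they are nonnegative in the strip. Their sum is $2\sin(\beta\pi)\Re\langle\Phi(z)x,x\rangle$. This is positive on the two lines and at $z=0$, hence in the whole strip by the minimum principle.

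(ii) Let $U$ be an $N\times k$ matrix with $U^*U=I$, and put $h(z)=\Arg\det(U^*\Phi(z)U)$. By (i), $h$ is bounded and continuous for $0\leq\Re z\leq1/2$, and harmonic inside. It vanishes for $\Re z=0$. For $\Re z=1/2$ it is at most $\theta_1+\dots+\theta_k$, because a restriction does not increase $\theta_j^+$. Therefore $h(x)\leq2x(\theta_1+\dots+\theta_k)$ for $0\leq x\leq1/2$. Since $\Phi'(0)=2i\,\Im\log L$, the derivative at $x=0$ gives
\[
\tr\big(U^*(\Im\log L)U\big)\leq\theta_1+\dots+\theta_k .
\]
We now maximize over $U$. For $k=N$ both sides equal $\Arg\det L$.
\end{proof}

Part (ii) is closely related to the majorization for the phases of a geometric mean proved in \cite{ZRQK}. We shall combine it with the standard inequality
\begin{equation}\label{lognorm}
\ln\|e^M\|\leq\lambda_1(\Re M).
\end{equation}
For instance, the two together give $\|L^{it}\|\leq e^{\beta\pi|t|}$.

\section{General analysis in finite dimension}\label{Section3}

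Proposition \ref{major} controls the imaginary part of $\log\Phi$, while (\ref{KPhi}) and (\ref{lognorm}) ask for its real part. So we need an estimate for conjugate functions, and its leading coefficient must be exact because it will be exponentiated. The argument below is a matrix form of the classical harmonic measure proof of Kolmogorov's weak type inequality. Determinants are used in a similar way by Gohberg and Krein \cite{GK} to compare the real and imaginary parts of a Volterra operator.

\begin{proposition}\label{conj}
Let $P$ be a measurable function on $\TT$ whose values are orthogonal projections in $\mathbb{C}^N$ of rank at most one. Let $\widetilde P$ be its conjugate function and $p=\int\tr P\,dm$. Then, with $\sigma_k(A)=\sum_{j\leq k}\lambda_j(A)_+$,
\[
\int_\TT\sigma_k(\pm\widetilde P)\,dm\leq\frac{p}{\pi}\ln k+3,\qquad 1\leq k\leq N.
\]
\end{proposition}
\begin{proof}
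The function $Z(\zeta)=\int\frac{\xi+\zeta}{\xi-\zeta}P(\xi)\,dm(\xi)$ is analytic in the unit disc, satisfies $\Re Z\geq0$, and has boundary values $P+i\widetilde P$. For $t,\varepsilon>0$, the function
\[
h_\varepsilon(\zeta)=\frac{N\pi}{2}+\Arg\det\big((\varepsilon-it)I+Z(\zeta)\big)
\]
is nonnegative, bounded and harmonic. Since $Z(0)$ is positive semidefinite with trace $p$,
\[
h_\varepsilon(0)=\sum_j\arctan\frac{\varepsilon+\lambda_j(Z(0))}{t}\leq\frac{N\varepsilon+p}{t}.
\]
Let $\nu_t(\xi)$ be the number of eigenvalues of $\widetilde P(\xi)$ greater than $t$. The corresponding spectral subspace meets $\ker P(\xi)$ in a space of dimension at least $\nu_t(\xi)-1$. On the unit sphere of this space, the quadratic form of $(\varepsilon-it)I+Z(\xi)$ is $\varepsilon+i\langle(\widetilde P(\xi)-tI)x,x\rangle$, and its argument tends uniformly to $\pi/2$ as $\varepsilon\to0$. By (\ref{phases}), at least $\nu_t(\xi)-1$ phases tend to $\pi/2$. The others exceed $-\pi/2$, so $\liminf h_\varepsilon(\xi)\geq\pi(\nu_t(\xi)-1)$. The mean value property and Fatou's lemma give
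\[
\int\nu_t\,dm\leq1+\frac{p}{\pi t}.
\]
We also have $\int\nu_t\,dm\leq t^{-2}$, because $\int\tr\widetilde P^2dm\leq\int\tr P^2dm\leq1$. Since $\sigma_k(\widetilde P)=\int_0^\infty\min\{k,\nu_t\}\,dt$, we obtain
\[
\int\sigma_k(\widetilde P)\,dm\leq1+\int_{1/k}^1\Big(1+\frac{p}{\pi t}\Big)dt+\int_1^\infty\frac{dt}{t^2}\leq\frac p\pi\ln k+3 .
\]
For $-\widetilde P$, we apply this to $\xi\mapsto P(\bar\xi)$.
\end{proof}

\begin{theorem}\label{upper}
Every strictly accretive $N\times N$ matrix satisfies
\[
K(L)^2\leq\|(L^*)^{-1/2}L^{1/2}\|\leq C\,\Omega(N)^2 .
\]
\end{theorem}
\begin{proof}
The first inequality follows from (\ref{KPhi}). The map $z(\zeta)=\frac2\pi\arctan\zeta$ sends the unit disc onto the strip $|\Re z|<1/2$, and
\[
z(e^{is})=\frac12+\frac i\pi\artanh(\sin s),\qquad |s|<\frac\pi2 .
\]
Write $\log\Phi(z(\zeta))=X(\zeta)+iY(\zeta)$, with $X$ and $Y$ Hermitian. By Proposition \ref{major}(i), this function is analytic in the disc and continuous up to $\TT\setminus\{\pm i\}$. It vanishes at $0$. By Proposition \ref{major}(ii), applied to $\Phi(z)$, we have $\|Y\|\leq\pi/2$, so that $X+iY$ belongs to the Hardy space $H^2$. The same proposition shows that, on the right half of $\TT$, the eigenvalues of $Y$ are majorized by the phases $\theta_j$ of $L$.

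Let $\Gamma$ be the arc $|s|\leq\pi/4$, on which $|\Im z|<1/\pi$. By (\ref{Phi}), (\ref{lognorm}) and the bound for $L^{it}$,
\[
\ln\|\Phi(\tfrac12)\|\leq\lambda_1(X(\xi))+1,\qquad\xi\in\Gamma .
\]
Since $X$ is continuous on $\Gamma$, there is a piecewise constant rank one projection $P$ on $\Gamma$ with $\tr(PX)\geq\lambda_1(X)-1$. We set $P=0$ outside $\Gamma$, so that $p=1/4$. The product $(P+i\widetilde P)(X+iY)$ has mean zero, and so has $\widetilde P$. Taking the real part of the trace, we get for every real $\gamma$
\begin{equation}\label{duality}
\tfrac14\big(\ln\|\Phi(\tfrac12)\|-2\big)\leq\int\tr(PX)\,dm=\int\tr\big(\widetilde P(Y-\gamma I)\big)dm .
\end{equation}
We choose $\gamma=\theta_{\lceil N/2\rceil}$. On the left half of $\TT$, the trace norm of $\widetilde P$ is at most $\frac14\cot\frac\pi8<1$. This half contributes at most $\pi$ to the last integral.

For $k\leq N/2$ put $a_k=\theta_k-\gamma$ and $b_k=\gamma-\theta_{N+1-k}$, and put $a_k=b_k=0$ otherwise. These sequences are nonnegative and nonincreasing, and $a_k+b_k=\delta_k$. On the right half of $\TT$ we use the inequality $\tr(AA')\leq\sum\lambda_j(A)\lambda_j(A')$ for Hermitian matrices, the majorization, and summation by parts:
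\begin{align*}
\tr\big(\widetilde P(Y-\gamma I)\big)&\leq\sum_{j=1}^N\lambda_j(\widetilde P)(\theta_j-\gamma)\\
&\leq\sum_{k\leq N/2}\Big((a_k-a_{k+1})\sigma_k(\widetilde P)+(b_k-b_{k+1})\sigma_k(-\widetilde P)\Big).
\end{align*}
By Proposition \ref{conj}, the right-hand side of (\ref{duality}) is at most
\[
\pi+\sum_{k\leq N/2}(\delta_k-\delta_{k+1})\Big(\frac{\ln k}{4\pi}+3\Big)\leq4\pi+\frac1{4\pi}\sum_{k\leq N/2}\frac{\delta_k}{k}.
\]
Hence $\ln\|\Phi(\frac12)\|\leq2\ln\Omega(N)+C$.
\end{proof}

\section{Matrices with prescribed phases}\label{Section4}

We now show that Theorem \ref{upper} is sharp for every list of phases. We first build a model whose phases are majorized by the given ones, and then we spread them to the prescribed values.

\subsection{A polynomial model}\label{model}

The model is a dilation acting on polynomials, with a weight of Helson-Szeg\H{o} type \cite{HS} in the energy. Lacunary multipliers on conditional bases are a familiar source of counterexamples in this area (see \cite{Haase,Sch}). The point here is to keep exact control of the argument of the form.

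Let $G$ be analytic near the closed unit disc, with $\Re G(0)=0$ and $|\Im G|\leq\beta\pi$ on the disc, and let $0<q<1$. Define
\[
f(\zeta)=\sum_{j\geq0}\big(G(q^j\zeta)-G(0)\big),\qquad w(\zeta)=\exp\Big(f(\zeta)+\overline{f(q/\bar\zeta)}\Big).
\]
The function $w$ is analytic for $q\leq|\zeta|\leq1$ and positive for $|\zeta|=\sqrt q$. On the space $\Pi_{n-1}$ of polynomials of degree less than $n$, we consider the norm and the operator
\[
\|p\|^2=\int|p(\xi)|^2w(\sqrt q\,\xi)\,dm(\xi),\qquad (Lp)(\zeta)=e^{G(0)}p(q\zeta).
\]
For $0\leq\alpha\leq1/2$, the number $\langle L^\alpha p,L^{-\alpha}p\rangle$ is the mean over $|\zeta|=1$ of the analytic function
\[
e^{2\alpha G(0)}\,p(q^\alpha\zeta)\,\overline{p(q^{-\alpha}/\bar\zeta)}\,w(\sqrt q\,\zeta).
\]
Taking the mean over $|\zeta|=q^{-\alpha}$ instead, we find
\begin{equation}\label{shift}
\langle\Phi(\alpha)p,p\rangle=e^{2\alpha G(0)}\int|p(\xi)|^2w(q^{1/2-\alpha}\xi)\,dm(\xi).
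\end{equation}
Since $f(\xi)=G(\xi)-G(0)+f(q\xi)$, for $\alpha=1/2$ this reads
\begin{equation}\label{modelform}
\langle\Phi(\tfrac12)p,p\rangle=\int|p|^2e^{iv}d\mu,\qquad v=\Im G,\qquad d\mu=e^{\Re G(\xi)+2\Re f(q\xi)}dm(\xi).
\end{equation}
As $L$ is congruent to $\Phi(\frac12)$, it is strictly accretive and $F(L)\subseteq\Sigma_{\beta,0}$.

\subsection{Spreading the phases}

\begin{proposition}\label{spread}
Let $\theta\in[-\beta\pi,\beta\pi]^N$, and let $L'$ be a strictly accretive matrix whose phases are majorized by $\theta$. There is a matrix $L$ with phases $\theta$ such that
\[
K(L)\geq K(L')/\eta,\qquad\kappa(\Re L)\leq C_\beta^N\kappa(\Re L').
\]
\end{proposition}
\begin{proof}
Put $J(L)=\|S^{-1/2}L^{1/2}\|$. We have $S^{-1/2}L^{1/2}=(S^{-1/2}LS^{-1/2})S^{1/2}L^{-1/2}$, and the singular values of the first factor lie in $[1,\eta]$. Hence $K(L)\leq J(L)\leq\eta K(L)$. Moreover,
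\[
J(L)^2=\sup_{\|x\|=1,\ y\in\mathbb{C}^N}\Re\big(2\langle L^{1/2}x,y\rangle-\langle Ly,y\rangle\big),
\]
so the continuous function $J^2$ is subharmonic along analytic families.

By a theorem of Hardy, Littlewood and P\'olya \cite[Section 2.B]{MOA}, the phases of $L'$ can be turned into $\theta$, up to order, in at most $N-1$ steps. Each step replaces a pair $\gamma\pm\varepsilon'$ by $\gamma\pm\varepsilon$, with $0\leq\varepsilon'<\varepsilon$, and all values remain in $[-\beta\pi,\beta\pi]$. It suffices to carry out one step without decreasing $J$, at the cost of a factor $C_\beta$ in the condition number. The numerical range of
\[
M(\zeta)=e^{i\gamma}\begin{pmatrix}1&2\zeta\\0&1\end{pmatrix},\qquad|\zeta|\leq\sin\varepsilon,
\]
is the disc of center $e^{i\gamma}$ and radius $|\zeta|$. So its phases are $\gamma\pm\arcsin|\zeta|$, and
\begin{equation}\label{block}
(1-\sin\beta\pi)\cos(\beta\pi)\,I\leq\Re M(\zeta)\leq2I .
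\end{equation}
The current matrix can be written as $T^*(M(\sin\varepsilon')\oplus D)T$, with $T$ invertible and $D$ diagonal and unitary. By the maximum principle, $J(T^*(M(\zeta)\oplus D)T)$ attains its maximum at a point with $|\zeta|=\sin\varepsilon$. This matrix has the new phases, and (\ref{block}) controls its condition number.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{lower}
There is $A_\beta>0$ such that, for every $N$ and all $\beta\pi\geq\theta_1\geq\dots\geq\theta_N\geq-\beta\pi$, some matrix $L$ with these phases satisfies
\[
\kappa(S)\leq e^{A_\beta N},\qquad K(L)\geq c_\beta\,\Omega(N).
\]
\end{proposition}
\begin{proof}
Let $n=\lfloor\varepsilon N\rfloor$, where $\varepsilon\in(0,1/2]$ depends only on $\beta$ and is fixed in Step 2. If $n=0$, then $\Omega(N)\leq C_\beta$ and we can take $L=\diag(1+i\tan\theta_j)$. So we assume $n\geq1$.

Let $v_0(e^{is})=\theta_j$ for $2\pi(j-1)/N<s<2\pi j/N$, and define
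\[
g(\zeta)=i\int\frac{\xi+\zeta}{\xi-\zeta}\,v_0(\xi)\,dm(\xi),\qquad G(\zeta)=g(\rho\zeta),\qquad\rho=1-\frac1N .
\]
Then $\Im g$ is the Poisson integral of $v_0$. Since $|\Im g|\leq\beta\pi$, the Schwarz-Pick lemma for a strip gives
\begin{equation}\label{bloch}
|g'(\zeta)|\leq\frac{4\beta}{1-|\zeta|^2}.
\end{equation}
Let $L_0$ be the operator of Section \ref{model} on $\Pi_{n-1}$, with this $G$ and $q=1/e$. By (\ref{bloch}), $|f|\leq C$ for $|\zeta|\leq\sqrt q$, and $|\Re G|\leq\ln(2N)$. Therefore
\[
\|p\|^2\asymp\int|p|^2dm,\qquad \frac{d\mu}{dm}\asymp e^{\Re G}.
\]
Since $\Re\langle L_0p,p\rangle=\int|p(\sqrt q\,\xi)|^2\cos v\,d\mu$, it also follows that $\kappa(\Re L_0)\leq C_\beta N^2e^n$.

\emph{Step 1: the size of $K(L_0)$.} We have
\begin{align*}
\Re G(1)&=\frac1{2\pi}\int_0^\pi\big(v_0(e^{is})-v_0(e^{-is})\big)\frac{d}{ds}\ln|e^{is}-\rho|^2\,ds\\
&=\frac1\pi\sum_{k\leq N/2}(\delta_k-\delta_{k+1})\ln\frac{|e^{2\pi ik/N}-\rho|}{1-\rho}.
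\end{align*}
The last quotient is at least $2N\sqrt\rho\,\sin(\pi k/N)\geq2\sqrt2\,k>ek$, and $\ln(ek)\geq\sum_{j\leq k}1/j$. Hence $\Re G(1)\geq2\ln\Omega(N)$. Take $p=1+\zeta+\dots+\zeta^{n-1}$. For $|s|\leq1/N$ we have $|p(e^{is})|\geq n/2$, and $|G(e^{is})-G(1)|\leq2$ by (\ref{bloch}). Then (\ref{KPhi}) and (\ref{modelform}) give
\begin{equation}\label{size}
K(L_0)^2\geq c_\beta\,\frac nN\,\Omega(N)^2 .
\end{equation}

\emph{Step 2: the phases of $L_0$.} We first claim that
\begin{equation}\label{christoffel}
|p(\xi)|^2e^{\Re G(\xi)}\leq Cn\Big(\frac Nn\Big)^{2\beta}\int|p|^2e^{\Re G}dm,\qquad p\in\Pi_{n-1},\ \xi\in\TT .
\end{equation}
After reflecting zeros in $\TT$, we may assume that $p$ has none in the open disc. Let $r=1-1/n$. For $|a|\geq1$ we have $|r\xi-a|^2\geq r|\xi-a|^2$, so $|p(\xi)|^2\leq e|p(r\xi)|^2$. By (\ref{bloch}), $|G(\xi)-G(r\xi)|\leq2\beta\ln(4N/n)$. Finally, evaluation at $r\xi$ has squared norm $(1-r^2)^{-1}\leq n$ on $H^2$. Applying this to $pe^{G/2}$ proves (\ref{christoffel}).

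Let $\theta_1'\geq\dots\geq\theta_n'$ be the phases of $L_0$. Choose a basis $p_1,\dots,p_n$ of $\Pi_{n-1}$ in which the form (\ref{modelform}) has the matrix $\diag(e^{i\theta_j'})$. If $\sum|x_j|^2=1$, then $\int|\sum x_jp_j|^2d\mu\leq\eta$. So (\ref{christoffel}) implies
\[
\frac{d\mu}{dm}\sum_{j=1}^n|p_j|^2\leq C_\beta\,n\Big(\frac Nn\Big)^{2\beta}\quad\text{on }\TT .
\]
For $|\gamma|\leq\beta\pi$ we have
\[
\sin(\theta_j'-\gamma)=\int|p_j|^2\sin(v-\gamma)\,d\mu\leq\int|p_j|^2(v-\gamma)_+\,d\mu .
\]
We sum over the indices with $\theta_j'>\gamma$ and use $x\leq C_\beta\sin x$ on $[0,2\beta\pi]$. Since $v$ is a Poisson average of $v_0$, Jensen's inequality gives $\int(v-\gamma)_+dm\leq\int(v_0-\gamma)_+dm$. Thus
\[
\sum_{j=1}^n(\theta_j'-\gamma)_+\leq C_\beta\Big(\frac nN\Big)^{1-2\beta}\sum_{j=1}^N(\theta_j-\gamma)_+ .
\]
The same holds with $\gamma-\theta'_j$ and $\gamma-\theta_j$. We fix $\varepsilon$ so that $C_\beta\varepsilon^{1-2\beta}\leq1$ for this constant. Taking $\gamma=\theta_k$ in the first inequality and $\gamma=\theta_{N+1-k}$ in the second, we obtain
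\begin{equation}\label{partial}
\sum_{j>N-k}\theta_j\leq\sum_{j\in\mathcal{J}}\theta_j'\leq\sum_{j\leq k}\theta_j
\end{equation}
for every set $\mathcal{J}\subseteq\{1,\dots,n\}$ with $k$ elements.

\emph{Step 3: completion.} Let $\gamma_0=(\sum\theta_j-\sum\theta_j')/(N-n)$. For $\mathcal{J}$ as above,
\[
\sum_{j\in\mathcal{J}}\theta_j'+l\gamma_0\leq\sum_{j\leq k+l}\theta_j,\qquad0\leq l\leq N-n .
\]
Indeed, the cases $l=0$ and $l=N-n$ follow from (\ref{partial}) for $\mathcal{J}$ and for its complement, and the right-hand side is concave in $l$. So the phases of
\[
L'=L_0\oplus\|\Re L_0\|(1+i\tan\gamma_0)I_{N-n}
\]
are majorized by $\theta$. We have $K(L')\geq K(L_0)$ and $\kappa(\Re L')=\kappa(\Re L_0)$. The result follows from Proposition \ref{spread} and (\ref{size}), since $n\geq\varepsilon N/2$.
\end{proof}

\section{Estimates for operators}\label{Section5}

Let $L$ satisfy (\ref{form}). Then $L-I$ is maximal accretive, and von Neumann's inequality (see \cite[Section 7.1]{Haase}) states that
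\begin{equation}\label{vN}
\|\varphi(L)\|\leq\sup_{\Re\lambda\geq1}|\varphi(\lambda)|
\end{equation}
for every $\varphi$ analytic for $\Re\lambda>1$ and continuous on the closed half-plane, including $\infty$. This calculus is multiplicative and agrees with (\ref{power}).

\subsection{Reduction to finite dimension}

Quadrature rules for (\ref{power}) with positive weights produce functions of the type
\begin{equation}\label{rational}
r(\lambda)=\sum_{j=1}^n\frac{c_j}{\lambda+t_j},\qquad c_j,t_j>0 .
\end{equation}
For $\Re\lambda\geq0$, all terms lie in one quadrant and $|\lambda+t_j|\asymp|\lambda|+t_j$. Therefore
\begin{equation}\label{modulus}
|r(\lambda)|\asymp r(|\lambda|),\qquad\Re\lambda\geq0 .
\end{equation}
The next result uses the well-known exactness of rational Krylov projections (see \cite{Gut}). For $1\leq s\leq\infty$ we put
\[
g_s(\lambda)=\lambda^{-1/2}(1+\lambda/s)^{-1/2}.
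\]

\begin{proposition}\label{krylov}
Under (\ref{form}), every function (\ref{rational}) satisfies
\begin{equation}\label{stab}
\|S^{1/2}r(L)\|\leq C\,\Omega(n)\sup_{\Re\lambda\geq1}|\lambda^{1/2}r(\lambda)| .
\end{equation}
Moreover, for $1\leq s<\infty$, and also for $s=\infty$ if $\Omega(\infty)<\infty$, the operator $g_s(L)$ maps $\HH$ into $V$ and
\begin{equation}\label{gs}
\|S^{1/2}g_s(L)\|\leq C\,\Omega(\ln s).
\end{equation}
\end{proposition}
\begin{proof}
Let $x\in V$, and let $E\subseteq V$ be the span of $x$ and of the vectors $(L+t_jI)^{-1}x$. Let $L_E$ be the operator on $E$ associated with the restriction of $\fa$. The vector $(L+t_jI)^{-1}x$ lies in $E$ and solves the Galerkin equation, so it equals $(L_E+t_jI)^{-1}x$. Hence $r(L)x=r(L_E)x$, and
\[
\|r(L)x\|_V\leq K(L_E)\,\|L_E^{1/2}r(L_E)\|\,\|x\| .
\]
The gaps of $L_E$ do not exceed those of $L$, and they vanish for $k>(n+1)/2$. Theorem \ref{upper} and (\ref{vN}), both applied to $L_E$, give (\ref{stab}) on $V$. It extends to $\HH$ by density.

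For finite $s$, take $r(\lambda)=\sum_{0\leq j\leq\ln s}e^{j/2}/(\lambda+e^j)$. Summing geometric series and using (\ref{modulus}), we find
\[
|r(\lambda)|\asymp\min\{|\lambda|^{-1/2},s^{1/2}|\lambda|^{-1}\}\asymp|g_s(\lambda)|,\qquad\Re\lambda\geq1 .
\]
Now (\ref{gs}) follows from (\ref{stab}), (\ref{doubling}), and (\ref{vN}) for $\varphi=g_s/r$. If $\Omega(\infty)<\infty$, then $g_s(L)x$ stays bounded in $V$ and tends to $L^{-1/2}x$ in $\HH$ as $s\to\infty$. Weak compactness gives the remaining case.
\end{proof}

\subsection{The case of bounded operators}

\begin{theorem}\label{main}
Every bounded operator satisfying (\ref{form}) obeys $K(L)\leq C\eta\,\Omega(\ln\kappa(S))$. Moreover, let $\beta\pi\geq\theta_1\geq\dots\geq\theta_N\geq-\beta\pi$ and $1\leq\kappa\leq\infty$, and let $K^\star$ be the supremum of $K(L)$ over the strictly accretive $N\times N$ matrices with these phases and with $\kappa(S)\leq\kappa$. Then
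\[
c_\beta\leq K^\star\exp\bigg(-\frac1{2\pi}\sum_{k\leq\min\{N/2,\,\ln\kappa\}}\frac{\theta_k-\theta_{N+1-k}}{k}\bigg)\leq C_\beta .
\]
\end{theorem}
\begin{proof}
If $I\leq S\leq sI$, then $\|L\|\leq\eta s$. Since $\|(I+L/s)^{-1/2}\|\leq1$ by (\ref{vN}), we have $\|(I+L/s)^{1/2}\|\leq1+\eta$, and so
\begin{equation}\label{Kgs}
K(L)\leq(1+\eta)\|S^{1/2}g_s(L)\| .
\end{equation}
After scaling we can take $s=\kappa(S)$, and (\ref{gs}) proves the first statement. This also gives the upper bound for $K^\star$, since the exponential factor is $1/\Omega(\ln\kappa)$.

For the lower bound, let $l$ be the integer part of $\min\{N/2,\ln\kappa/(2A_\beta)\}$. By (\ref{doubling}), $\Omega(l)\geq c_\beta\Omega(\ln\kappa)$. If $l=0$, take $L=\diag(1+i\tan\theta_j)$. Otherwise, apply Proposition \ref{lower} to the list formed by the $l$ largest and the $l$ smallest phases. This gives a $2l\times2l$ matrix $L_1$ with $\kappa(\Re L_1)\leq\kappa$ and $K(L_1)\geq c_\beta\Omega(l)$. We complete it with the diagonal entries $\|\Re L_1\|(1+i\tan\theta_j)$, $l<j\leq N-l$.
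\end{proof}

\begin{remark}\label{sector}
Choosing $\lfloor N/2\rfloor$ phases equal to $\beta\pi$ and the others equal to $-\beta\pi$, we see that the worst case under the sole condition $F(L)\subseteq\Sigma_{\beta,0}$ is of order $\min\{N,1+\ln\kappa\}^\beta$. Moving the vertex to $1$, as in \cite{DN}, does not help. Indeed, if $S\geq I$, then (\ref{vN}) for $(1+1/\lambda)^{1/2}$ gives $K(L)\leq\sqrt2\,K(L+I)$. So for each finite $\kappa\geq2$ there is a matrix with
\begin{equation}\label{bad}
F(L)\subseteq\Sigma_{\beta,1},\qquad I\leq S\leq\kappa I,\qquad K(L)\geq c_\beta(\ln\kappa)^\beta .
\end{equation}
\end{remark}

\subsection{The domain of the square root}

For a positive nondecreasing function $W$ on $[1,\infty)$, we understand $W(S)^{-1}S^{1/2}$ as a single function of the self-adjoint operator $S$, with its natural domain.

\begin{theorem}\label{domain}
Under (\ref{form}), $D(L^{1/2})$ is contained in the domain of $\Omega(\ln S)^{-1}S^{1/2}$, and
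\[
\big\|\Omega(\ln S)^{-1}S^{1/2}L^{-1/2}\big\|\leq C .
\]
In particular, $\|(I+\ln S)^{-\beta}S^{1/2}L^{-1/2}\|\leq C$.
\end{theorem}
\begin{proof}
For $j\geq0$, let $l_j$ be the least nonnegative integer with $\Omega(l_j)\geq2^j$, and put $s_j=e^{l_j}$. If there is no such integer, we put $s_j=\infty$ and stop the sequence. Since $\Omega(l+1)<2\Omega(l)$, we have $s_0=1$, $s_{j+1}\geq es_j$ and $\Omega(\ln s_j)\leq2^{j+1}$. With $s_{-1}=0$, define
\[
\psi_k(\lambda)=\Big(1-\frac{s_{k-1}}{s_k}\Big)^{1/2}\Big(1+\frac\lambda{s_k}\Big)^{-1/2}\Big(1+\frac{s_{k-1}}\lambda\Big)^{-1/2},\qquad k\geq0 .
\]
Then $\psi_0^2+\dots+\psi_k^2=(1+\lambda/s_k)^{-1}$ and, for $\Re\lambda\geq1$,
\[
|\psi_k(\lambda)|^2\leq\min\{1,\,s_k/|\lambda|,\,|\lambda|/s_{k-1}\}.
\]
It follows that $\sum_k|\psi_k|\leq C$. Let $x\in\HH$ and $x_k=\psi_k(L)x$. Applying (\ref{vN}) to the finite sums $\sum\pm\psi_k$ and averaging over the signs, we get $\sum\|x_k\|^2\leq C\|x\|^2$.

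We have $u=L^{-1/2}x=\sum u_k$ in $\HH$, where $u_k=L^{-1/2}\psi_k(L)x_k$. Since $|\lambda^{-1/2}\psi_k|\leq|g_{s_k}|$, (\ref{gs}) and (\ref{vN}) give
\[
\|S^{1/2}u_k\|\leq C2^k\|x_k\|\quad(k\geq0),\qquad\|u_k\|\leq s_{k-1}^{-1/2}\|x_k\|\quad(k\geq1).
\]
Let $Q_j$ be the spectral projection of $S$ for $[s_j,s_{j+1})$. On this interval $\Omega(\ln\lambda)\geq2^j$. We use the first bound for $k\leq j+1$ and the second for $k\geq j+2$:
\begin{align*}
\big\|\Omega(\ln S)^{-1}S^{1/2}Q_ju\big\|&\leq C\sum_{k\leq j+1}2^{k-j}\|x_k\|+\sum_{k\geq j+2}\Big(\frac{s_{j+1}}{s_{k-1}}\Big)^{1/2}\|x_k\|\\
&\leq C\sum_ke^{-|k-j|/2}\|x_k\| .
\end{align*}
Squaring, summing over $j$ and using Young's inequality proves the first claim. The second follows from (\ref{doubling}) with $x=0$.
\end{proof}

The function $\Omega$ depends only on the form $\fa$ on $V$, whereas $L$ and $S$ also depend on $\HH$. As in \cite{CK}, we now let $\HH$ vary. By an \emph{ambient space} we mean a Hilbert space that contains $V$ as a dense subspace and whose norm is at most $\|\cdot\|_V$ on $V$.

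\begin{theorem}\label{converse}
Let $\fa$ satisfy (\ref{form}), and let $W$ be positive and nondecreasing on $[1,\infty)$. The inclusion
\begin{equation}\label{inclusion}
D(L^{1/2})\subseteq D\big(W(S)^{-1}S^{1/2}\big)
\end{equation}
holds in every ambient space if and only if $\Omega(\ln\lambda)/W(\lambda)$ is bounded. Moreover, $D(L^{1/2})=V$ in every ambient space if and only if $\sum_k\delta_k/k<\infty$.
\end{theorem}
\begin{proof}
If the quotient is bounded, (\ref{inclusion}) follows from Theorem \ref{domain}. Suppose that it is unbounded, so that $\dim V=\infty$. We construct finite dimensional subspaces $V_j\subset V$, with $\fa(V_j,V_k)=0$ for $j\neq k$, together with Hilbert norms $|\cdot|_j$ on $V_j$ and numbers $\Lambda_j$. They will be such that the operators of the restricted forms satisfy
\begin{equation}\label{pieces}
2\eta^2I\leq S_j\leq\frac{\Lambda_j}{4\eta^2}I,\qquad K(L_j)\geq j\,W(\Lambda_j).
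\end{equation}
Given $V_1,\dots,V_{j-1}$, the vectors $u$ with $\fa(u,V_k)=\fa(V_k,u)=0$ for all $k<j$ form a subspace $V'$ of finite codimension $d$. Since $\sum_k(\delta_k-\delta_{k+d})\leq d\pi$, the function (\ref{Omega}) of $V'$ is at least $e^{-d/2}\Omega$. Let $\Lambda\geq8\eta^4$. Adding up nearly extremal subspaces in (\ref{phases}) for $k\leq\ln\Lambda$, we find a finite dimensional $V_j\subset V'$ whose function (\ref{Omega}) at $\ln\Lambda$ is at least $\frac12e^{-d/2}\Omega(\ln\Lambda)$. Every matrix with the same phases as the form on $V_j$ represents that form for a suitable scalar product. So Theorem \ref{main} with $\kappa=\Lambda/(8\eta^4)$, a scaling and (\ref{doubling}) give a norm for which
\[
2\eta^2I\leq S_j\leq\frac{\Lambda}{4\eta^2}I,\qquad K(L_j)\geq c_\beta e^{-d/2}\Omega(\ln\Lambda).
\]
A suitable choice of $\Lambda=\Lambda_j$ yields (\ref{pieces}).

The spaces $V_j$ are orthogonal in $V$. Let $V_\infty$ be their closed sum. For $y\in V$, define $\pi_jy\in V_j$ by $\fa(u,\pi_jy)=\fa(u,y)$ for all $u\in V_j$. Testing with finite sums $u=\sum\pi_jy$ gives $\sum\|\pi_jy\|_V^2\leq\eta^2\|y\|_V^2$. Therefore
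\[
|y|^2=\sum_j|\pi_jy|_j^2+\tfrac12\dist_V(y,V_\infty)^2
\]
defines a scalar product norm on $V$ with $|y|\leq\|y\|_V$. Its completion is an ambient space, and we let $L$ and $S$ be the operators in this space. For $u\in V_j$ and $y\in V$ we have $\fa(u,y)=\fa(u,\pi_jy)=\langle L_ju,y\rangle$. Thus $L=L_j$ on $V_j$.

Take $x\in V_j$ with $|x|=1$ such that $u=L^{-1/2}x\in V_j$ satisfies $\|u\|_V=K(L_j)$. From $|Lu|^2=\fa(u,Lu)$ and (\ref{pieces}) we get $|Lu|\leq\frac12\Lambda_j^{1/2}\|u\|_V$. Let $u'$ be the image of $u$ under the spectral projection of $S$ for $[1,\Lambda_j]$. Then $|u-u'|\leq\Lambda_j^{-1/2}\|u\|_V$, and
\[
\|u\|_V^2=\Re\,\fa(u,u')+\Re\langle Lu,u-u'\rangle\leq\eta\|u\|_V\|u'\|_V+\tfrac12\|u\|_V^2 .
\]
Hence
\[
\big|W(S)^{-1}S^{1/2}L^{-1/2}x\big|\geq\frac{\|u'\|_V}{W(\Lambda_j)}\geq\frac{j}{2\eta}.
\]
As $j$ is arbitrary, (\ref{inclusion}) fails by the closed graph theorem.

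Taking $W=1$ shows that $\Omega(\infty)<\infty$ is necessary for $D(L^{1/2})=V$ to hold in every ambient space. If $\Omega(\infty)<\infty$, then $K(L)$ and $K(L^*)$ are finite by (\ref{gs}), and we conclude by the duality argument of \cite{Kato2,Lions}. For $u\in D(L)$ we have $\langle L^{1/2}u,x\rangle=\fa(u,(L^*)^{-1/2}x)$, so $\|L^{1/2}u\|\leq\eta K(L^*)\|u\|_V$. Since $D(L)$ is dense in $V$, also $V\subseteq D(L^{1/2})$.
\end{proof}

\begin{remark}
The numbers $\tan\theta_k^\pm$ are the min-max values of $B$. So $\sum\delta_k/k<\infty$ means that $B$ is a real multiple of the identity plus an operator in the Matsaev ideal. The sufficiency of this condition already follows from \cite[Corollaries 2.2 and 3.2]{CK}. Theorem \ref{converse} shows that it is necessary for every form, and gives the exact loss when it fails.
\end{remark}

\section{The Gauss-Legendre method in the energy norm}\label{Section6}

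Let $y_1<\dots<y_n$ and $\omega_1,\dots,\omega_n$ be the Gauss-Legendre nodes and weights on $[0,1]$. The approximation of \cite{DN} is
\[
\mathcal{R}_n(\lambda)=\frac{2\sqrt\tau}{\pi}\sum_{j=1}^n\omega_j\bigg(\frac1{\tau+\lambda y_j^2}+\frac1{\tau y_j^2+\lambda}\bigg),
\]
and replacing the sum by the integral over $[0,1]$ gives exactly $\lambda^{-1/2}$. The parameter $\tau$ proposed in \cite[Section 4.2]{DN} is of order $(n/\ln n)^4$, so for large $n$ it lies in the range below.

\begin{proposition}\label{gauss}
Let $n\geq2$ and $1\leq\tau\leq n^4$. Under (\ref{form}) we have $\|\mathcal{R}_n(L)\|_{\HH\to V}\leq C\,\Omega(\ln n)$. Moreover,
\[
c_\beta(\ln n)^\beta\leq\sup_{F(L)\subseteq\Sigma_{\beta,1}}\|\mathcal{R}_n(L)\|_{\HH\to V}\leq C(\ln n)^\beta,
\]
where the supremum may be taken over regularly accretive operators or over matrices of arbitrary size.
\end{proposition}
\begin{proof}
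We use the Chebyshev-Markov-Stieltjes inequalities $\sum_{k<j}\omega_k<y_j<\sum_{k\leq j}\omega_k$, and the estimate $y_j\asymp(j/n)^2$ \cite[Theorems 3.41.1 and 6.21.2]{Szego}. They imply that the total weight of the nodes in $[0,y]$ is at most $Cy$ for $0\leq y\leq1$, and at least $cy$ for $y_1\leq y\leq1$.

For $\lambda>0$ both integrands are positive and decreasing in $y$, so $\mathcal{R}_n(\lambda)\leq C\lambda^{-1/2}$. All poles lie in $[-s,0)$, where $s=\tau/y_1^2\leq Cn^8$. Hence $\mathcal{R}_n(\lambda)\leq(2s/\lambda)\mathcal{R}_n(s)$ for $\lambda\geq s$. By (\ref{modulus}), $|\mathcal{R}_n|\leq C|g_s|$ for $\Re\lambda\geq1$. The upper bounds now follow from (\ref{gs}), (\ref{vN}) and (\ref{doubling}).

For $\lambda\geq\tau$, put $y=\max\{y_1,\sqrt{\tau/\lambda}\}$. Keeping only the nodes in $[0,y]$, we find
\[
\mathcal{R}_n(\lambda)\geq\frac{c\sqrt\tau\,y}{\tau+\lambda y^2}\geq c\,g_s(\lambda).
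\]
So $|g_s|\leq C|\mathcal{R}_n|$ for $\Re\lambda\geq\tau$. Let $L$ be $\tau$ times a matrix as in (\ref{bad}), with $\kappa=y_1^{-2}\asymp n^4$. Then $F(L)\subseteq\Sigma_{\beta,1}$ and $\tau I\leq S\leq sI$. By (\ref{Kgs}), and by (\ref{vN}) applied to $L/\tau$,
\[
c_\beta(\ln n)^\beta\leq K(L)\leq C_\beta\|S^{1/2}\mathcal{R}_n(L)\| .
\]
\end{proof}

\begin{remark}
This growth cannot be avoided by another rational method of the same accuracy. Let $r$ be rational, with $|r(\lambda)-\lambda^{-1/2}|\leq\varepsilon\leq1/2$ on $\Sigma_{\beta,1}$, and take (\ref{bad}) with $\kappa=1/\varepsilon$. The inequality $\|\varphi(L)\|\leq(1+\sqrt2)\max_{F(L)}|\varphi|$ of \cite{CP} gives
\[
\|r(L)\|_{\HH\to V}\geq c_\beta\big(\ln(1/\varepsilon)\big)^\beta-3\sqrt\varepsilon .
\]
In the positive direction, the same inequality and Theorem \ref{main} turn a scalar relative error into an energy error. For bounded $L$ satisfying (\ref{form}), and $r$ without poles in the closure of $F(L)$,
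\[
\|L^{-1/2}-r(L)\|_{\HH\to V}\leq C_\beta\,\Omega(\ln\kappa(S))\sup_{\lambda\in F(L)}\big|1-\lambda^{1/2}r(\lambda)\big| .
\]
\end{remark}

\section{Conclusions}

Under (\ref{form}), the single function (\ref{Omega}) describes the worst-case behavior of $L^{-1/2}$ in the energy norm, both for matrices with given phases and for a given form in infinite dimension. The opening of the sector is only the first gap $\delta_1$. If the later gaps decay so that $\sum\delta_k/k$ converges, then the inverse square root and its Gauss-Legendre approximations are uniformly bounded, however close $\beta$ is to $1/2$.

The lower bounds are worst-case statements. A particular operator, such as an elliptic operator covered by \cite{AHLMT}, can behave much better than its phases allow. We have not tried to optimize the constants, and those produced by the proofs are too large to serve as numerical error bounds.

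\appendix

\section{The best constant for $\alpha<1/2$}

For maximal accretive operators, Kato \cite[Theorem 1.1]{Kato} proved that $\|(L^*)^\alpha u\|\leq\tan\frac{\pi(1+2\alpha)}{4}\|L^\alpha u\|$. The family $\Phi$ gives the best constant for each sector.

\begin{proposition}
Under (\ref{form}), for $0<\alpha<1/2$ and $u\in D(L^\alpha)$,
\[
\|(L^*)^\alpha u\|\leq(\cos\alpha\pi)^{-2\beta}\|L^\alpha u\| .
\]
No smaller constant is valid for all matrices satisfying (\ref{form}).
\end{proposition}
\begin{proof}
Let first $L$ be a matrix and $\|x\|=1$. Let $h$ be the even part of $\log\langle\Phi(z)x,x\rangle$ in the strip $|\Re z|<1/2$. By Proposition \ref{major}(i) and $h(0)=0$, the function $\tanh(h/(4\beta))$ maps the strip into the unit disc, and it vanishes at least to second order at $0$. The Schwarz lemma, in the variable $\tan(\pi z/2)$, gives
\[
\big|\ln|\langle\Phi(\alpha)x,x\rangle|\big|=|h(\alpha)|\leq4\beta\artanh\Big(\tan^2\frac{\alpha\pi}2\Big)=-2\beta\ln\cos\alpha\pi .
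\]
Hence $\|\Phi(\alpha)x\|\geq(\cos\alpha\pi)^{2\beta}$, which means that
\begin{equation}\label{inverse}
\|L^{-\alpha}y\|\leq(\cos\alpha\pi)^{-2\beta}\|(L^*)^{-\alpha}y\|\quad\text{for all }y .
\end{equation}
For an operator $L$ and $y\in\HH$, take increasing finite dimensional subspaces of $V$ such that the closure of their union in $V$ contains $(tI+L)^{-1}y$ and $(tI+L^*)^{-1}y$ for all $t>0$. The Galerkin approximations of these vectors converge by C\'ea's lemma, and their norms are at most $\|y\|/(1+t)$. Dominated convergence in (\ref{power}) extends (\ref{inverse}) to $L$. By Douglas' lemma \cite{Douglas}, (\ref{inverse}) implies $(L^*)^{-\alpha}=L^{-\alpha}T$ with $\|T\|\leq(\cos\alpha\pi)^{-2\beta}$. Exchanging $L$ and $L^*$ gives the stated inequality.

For a given matrix, the best constant is $\|\Phi(-\alpha)\|=\|\Phi(\alpha)\|$, which is invariant under positive scaling. In the model of Section \ref{model}, take $G(\zeta)=4\beta\artanh(\rho\zeta)$, with $0<\rho<1$, and $q=e^{-t}$. Use (\ref{shift}) with $p=1+\zeta+\dots+\zeta^{n-1}$. By Fej\'er's theorem,
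\[
\liminf_{n\to\infty}\ln\|\Phi(\alpha)\|\geq\ln\frac{w(q^{1/2-\alpha})}{w(q^{1/2})}=4\beta\sum_{k\text{ odd}}\frac{\rho^k}{k}\,\frac{\cosh(\alpha kt)-1}{\sinh(kt/2)} .
\]
As $\rho\to1$ and then $t\to0$, the right-hand side tends to
\[
2\beta\int_0^\infty\frac{\cosh(\alpha x)-1}{x\sinh(x/2)}\,dx=-2\beta\ln\cos\alpha\pi .
\]
The last identity follows by differentiation in $\alpha$ from $\int_0^\infty\frac{\sinh(\alpha x)}{\sinh(x/2)}dx=\pi\tan\alpha\pi$.
\end{proof}

\end{document}
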